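# A Gaussian-Width Law for Approximate Matrix Multiplication and Other Sums over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

The space cost of approximate matrix multiplication (AMM) over sliding windows is known, up to the word size, for dense columns and spectral error. We study all data models and error norms at once. Items come from a compact set $\mathcal P\subset\mathbb R^D$ and carry weights in $[1,R]$. The window sum must be known, up to $\varepsilon$ times its weight, against every test vector in a compact set $\mathcal Q$.

We give a randomized algorithm that keeps $O(w(\mathcal P)w(\mathcal Q)\,\varepsilon^{-1}(1+\log R))$ bits between arrivals, plus a counter for the window weight, where $w$ is the Gaussian width. Each query succeeds with constant probability, and computation is unrestricted. Conversely, suppose that $\mathcal P$ is symmetric and both sets span $\mathbb R^D$. After a linear change of coordinates, this term is optimal within $O(\log^4 D)$ for small $\varepsilon$ and long windows.

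For $s$-sparse columns in dimension $m$, the law replaces $m/\varepsilon$ words by $\sqrt{ms\log(em/s)}/\varepsilon$ bits. For all pairwise products of $k$ bounded streams with $m\ge\log k$, it replaces $k^2m/\varepsilon$ words by $k^{3/2}m/\varepsilon$ bits. We also give a polynomial-time algorithm for the sparse case when $\varepsilon\le\sqrt{s/m}$.

## 1 Introduction

Many learning tasks depend on two data matrices only through their product $\mathbf X\mathbf Y^\top$. When the columns arrive as a stream and old ones lose their relevance, one wants the product $\mathbf X_W\mathbf Y_W^\top$ over a window $W$ of length $N$, without storing the window.

Let $m=m_x+m_y$ be the total dimension, and let the norm product of each column pair lie in $[1,R]$. The DS-COD algorithm of Yao, Chen and Chen [1] attains spectral error $\varepsilon\|\mathbf X_W\|_F\|\mathbf Y_W\|_F$ with $O(\frac m\varepsilon(1+\log R))$ words. They give a deterministic lower bound of the same order in bits. Xian et al. [2] obtained similar results.

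The lower bound concerns one problem: two dense streams, tested against all pairs of directions. Applications often differ from it. Text columns are sparse, a case that [1] leaves for future work. An analyst may need only the entries of the product. A monitoring system may follow all pairs among many streams. The dense theory does not say what replaces $m$ in these settings.

In this paper, we show that $m$ should be read as $\sqrt m\cdot\sqrt m$. One factor is the Gaussian width of the data, and the other is the Gaussian width of the tests. The product of these widths bounds the space for every data set and every norm. Table 1 lists some consequences.

**Table 1.** Space for sequence-based windows, in units of $(1+\log R)/\varepsilon$, omitting constants and the window counter. The lower bounds assume $N\ge\varepsilon^{-2}(1+\log R)$.

| Problem | DS-COD (words) | Ours (bits) | Lower bound (bits) | Lower bound holds for |
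|---|---|---|---|---|
| Dense columns, spectral error | $m$ | $m$ | $m$ | $\varepsilon\le 1/30$ |
| $s$-sparse columns, spectral error | $m$ | $\sqrt{ms\log(em/s)}$ | $\sqrt{ms}$ | $\varepsilon\le\sqrt{s/m}/30$ |
| Dense columns, entrywise error | $m$ | $\sqrt{m\log m}$ | $\sqrt m$ | $\varepsilon\le 1/(30\sqrt m)$ |
| All pairs of $k$ bounded streams | $k^2m$ | $k^{3/2}\sqrt{m(m+\log k)}$ | $k^{3/2}m$ | $\varepsilon\le 1/(30\sqrt k)$ |
| Order-3 tensors, spectral error | $m^2$ (flattened) | $m$ | $m$ | $\varepsilon\le 1/30$ |

Our contributions are the following.

- **A general upper bound (Theorem 1).** For every data set $\mathcal P$ and test set $\mathcal Q$, a randomized algorithm keeps $O(w(\mathcal P)w(\mathcal Q)/\varepsilon)$ bits per scale of the window weight. No logarithm of $D$, $N$ or $1/\varepsilon$ multiplies this term. The theorem bounds the state kept between arrivals, and it does not bound computation.
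- **A general converse (Theorem 3).** For every symmetric, full-dimensional problem, the smallest width product over all coordinate systems is the correct coefficient of $1/\varepsilon$, up to $O(\log^4 D)$. This holds for small $\varepsilon$ and long windows.
- **Sharper lower bounds (Corollary 2).** In Table 1, the gap is a constant or the square root of a logarithm.
- **An efficient sparse algorithm (Theorem 2).** For $s$-sparse columns and $\varepsilon\le\sqrt{s/m}$, a randomized polynomial-time algorithm uses $O(\frac{\sqrt{ms}}\varepsilon(1+\log R))$ words, workspace included.

## 2 Related Work

**Streaming AMM.** Column sampling [10] stores $O(\varepsilon^{-2})$ columns. Frequent Directions [6] and Co-occurring Directions [7] store $O(1/\varepsilon)$ dense columns. Their sparse variants [8, 9] run faster but keep the same dense sketch.

**Sliding window methods.** Exponential histograms [11] estimate scalar sums, and we use one for the window weight. Snapshots were introduced for frequent items [12] and carried over to covariance sketching in [3]. Monitoring all pairwise correlations goes back at least to StatStream [13].

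**AMM over sliding windows.** The problem was posed in [5], and the $m/\varepsilon$ bound is from [1, 2]. AeroSketch [4] improves the update time within the same space. We borrow from these works the idea of moving large components of a residual into a time-ordered log.

**Gaussian widths and factorizations.** Sudakov's inequality and its dual [16] imply that a single average of points of $\mathcal P$, known in full, has an $\varepsilon$-accurate description of $O(w(\mathcal P)w(\mathcal Q)/\varepsilon)$ bits. Re-encoding such descriptions along a merge tree loses powers of $\log(NR)$. Theorem 1 reaches the one-shot bound at each scale of a sliding window without that loss. Bulanek et al. [14] use matrix factorizations to answer individual linear queries in turnstile streams.

Our algorithm combines several known ideas: Talagrand's majorizing measure theorem [15] in its coding form (see [18]), the energy decrement of Frieze and Kannan [21], multilevel sampling [22], and geometrically shrinking buffers as in [23]. The converse uses first-order conditions for extremal positions as in [19]. Its route from $K$-convexity to a volume bound resembles that of Dadush et al. [20] for vector balancing.

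## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Logarithms are binary unless written $\ln$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For a compact $\mathcal A\subset\mathbb R^D$ and a standard Gaussian vector $g$, let
$$w(\mathcal A)=\mathbb E\max_{a\in\mathcal A}|\langle a,g\rangle|,\qquad \operatorname{rad}(\mathcal A)=\max_{a\in\mathcal A}\|a\|\le\sqrt{\pi/2}\;w(\mathcal A).$$

### 3.2 Problem Setup

A problem is a pair of compact sets $\mathcal P,\mathcal Q\subset\mathbb R^D$. Put $\|v\|_{\mathcal Q}=\max_{q\in\mathcal Q}|\langle v,q\rangle|$, and scale so that $\max_{p\in\mathcal P}\|p\|_{\mathcal Q}=1$. Define
$$\Gamma=w(\mathcal P)\,w(\mathcal Q),\qquad \Gamma^*=\inf_{\mathbf T\text{ invertible}}w(\mathbf T\mathcal P)\,w(\mathbf T^{-\top}\mathcal Q).$$
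A change of coordinates of this form preserves all inner products $\langle p,q\rangle$, so it does not change the problem.

At time $t$, a point $p_t\in\mathcal P$ arrives with weight $a_t$. The window $W$ consists of the last $N$ times. Let $S_W=\sum_{t\in W}a_tp_t$ and $a(W)=\sum_{t\in W}a_t$. In the *sequence-based* model, $a_t\in[1,R]$ and queries start at time $N$. The *time-based* model also allows $a_t=0$.

**Definition 1.** An algorithm maintains an *$\varepsilon$-sketch* if, for every fixed stream and query time, it returns with probability at least $2/3$ a vector $\hat S$ such that $\|\hat S-S_W\|_{\mathcal Q}\le\varepsilon\,a(W)$.

For AMM, take $a_t=\|x_t\|\|y_t\|$ and $p_t=x_ty_t^\top/a_t$, and let $\mathcal Q$ be the unit rank-one matrices. Then $\|\cdot\|_{\mathcal Q}$ is the spectral norm, and $a(W)\le\|\mathbf X_W\|_F\|\mathbf Y_W\|_F$. So Definition 1 implies the correlation error bound of [1].

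Space in *bits* means the worst-case size of the state kept between arrivals, including any stored randomness. The transition rule may depend arbitrarily on $\mathcal P,\mathcal Q,N,R,\varepsilon$ and may use fresh coins. Space in *words*, used in Theorem 2, counts all stored real numbers and indices, including workspace.

### 3.3 Generic Chaining

We use the majorizing measure theorem in the following form, derived in Appendix A.

**Lemma 1.** For every finite $\mathcal A\subset\mathbb R^D$ there is a finite set $\mathcal V_{\mathcal A}=-\mathcal V_{\mathcal A}$ of unit vectors, with a prefix-free binary code of lengths $L(v)=L(-v)\ge1$, such that every $a\in\mathcal A$ has an expansion
$$a=\sum_v c_v(a)\,v,\qquad c_v(a)\ge0,\qquad \sum_v c_v(a)\sqrt{L(v)}\le C_0\,w(\mathcal A).$$
Here $C_0$ is an absolute constant.

## 4 Methods

Our method, Dump Snapshots with Generic Chaining (DS-GC), samples the stream and takes snapshots of the *sampling error*.

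For intuition, let $\mathcal P$ and $\mathcal Q$ consist of $2^a$ and $2^b$ unit vectors. A sample of $B$ bits estimates the average with squared Euclidean error about $a/B$. Whenever some test sees an error above $\varepsilon$, we record that test and subtract the corresponding component. This costs $b$ bits and removes $\varepsilon^2$ from the squared error. The snapshots therefore take $ab/(B\varepsilon^2)$ bits, and the two costs balance at $B=\sqrt{ab}/\varepsilon$.

Lemma 1 replaces $\sqrt a$ and $\sqrt b$ by the widths. The remaining difficulty is to maintain the error vector itself in $O(B)$ bits. A random projection reduces it to $O(B)$ coordinates, but many small updates would require high precision in each. We split the error into layers so that the layers needing more precision have fewer coordinates.

### 4.1 Algorithm Description

Assume for now that $\mathcal P$ and $\mathcal Q$ are finite. We first estimate prefix sums of $n$ items of unit weight. Put $\kappa=C_0w(\mathcal P)$.

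**Sampling.** The procedure $\operatorname{Sample}(p,\rho)$ rounds each number $c_v(p)/(\rho\sqrt{L(v)})$, for $v\in\mathcal V_{\mathcal P}$, to an adjacent integer $N_v$. The roundings are independent and unbiased. It outputs a list with $N_v$ copies of the codeword of $v$, which represents $z=\rho\sum_vN_v\sqrt{L(v)}\,v$. Since $\operatorname{Var}N_v\le\mathbb EN_v$,
$$\mathbb Ez=p,\qquad \mathbb E\|z-p\|^2\le\rho\kappa,\qquad \mathbb E[\text{bits in the list}]\le\kappa/\rho.\tag{1}$$

**Tracking.** A tracker follows the partial sums of random vectors $\xi_1,\dots,\xi_n$. Each nonzero $\xi_t$ arrives as a self-delimiting bit string that determines it.

The parameters are a divisor $d$ of $n$, a scale $\sigma>0$, a number $\beta\in(0,1/2)$ and a length $A\ge d$. Set $J=\lceil A/(\beta d)\rceil$ and $\eta=\sigma\sqrt{\beta/J}$. Draw $\Phi\in\mathbb R^{d\times D}$ with independent $N(0,1/d)$ entries, and put $u_v=\Phi v/\|\Phi v\|$ for $v\in\mathcal V_{\mathcal Q}$. The residual $r\in\mathbb R^d$ and its checkpoint start at zero.

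> **Algorithm 1. Tracker: Update($\xi_t$)**
>
> 1. If $\xi_t\ne0$:
>    - Append its string to the buffer and set $r\leftarrow r+\Phi\xi_t$.
>    - While some $v$ has $\langle r,u_v\rangle\ge\sigma\sqrt{L(v)}$, take the first such $v$ in a fixed order. Append its codeword to the log, and subtract the *snapshot* $\sigma\sqrt{L(v)}\,u_v$ from $r$.
> 2. If the buffer exceeds $d$ bits, round each coordinate of $r$ to an adjacent multiple of $\eta$, independently and without bias. Save $r$ as the checkpoint and empty the buffer.
> 3. If $t$ is a multiple of $n/d$, append a time mark to the log.
> 4. Abort if a $(J+1)$-st rounding was requested, or if $\Psi:=\|r\|^2+\sigma^2\sum_{v\text{ in the log}}L(v)$ exceeds $d\sigma^2$.

The vector $r$ is not stored. It is recomputed by replaying the buffer from the checkpoint.

To answer a query about time $t$, let $t'\le t$ be the last marked time, or $0$ if there is none. Let $y$ be the sum of the snapshots before that mark, and put $\lambda_v=L(v)+\ln(1/\beta)$. The tracker returns $\operatorname{est}(v)=\langle y,\Phi v\rangle$ if $\lambda_v\le d$, and $\operatorname{est}(v)=0$ otherwise.

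**Lemma 2.** Suppose that the $\xi_t$, together with their strings, are independent across $t$ and independent of $\Phi$. Suppose that $\mathbb E\xi_t=0$, that $\mathbb E\|\xi_t\|^2\le\beta d\sigma^2/n$, and that the strings have expected total length at most $A$.

Then the tracker keeps $O(d\log\frac A{\beta d})$ bits besides $\Phi$ and the clock. For fixed $t\le T\le n$, with probability at least $1-11\beta$ it has not aborted by time $T$ and
$$\big|\operatorname{est}(v)-\langle\xi_1+\dots+\xi_t,v\rangle\big|\le C\sigma\sqrt{\lambda_v}\qquad\text{for all }v\in\mathcal V_{\mathcal Q}.$$

**The prefix sketch.** Let $B=2^H\ge2$ divide $n$, and put $\rho_h=n\kappa/(16^hB)$.

> **Algorithm 2. DS-GC: Update($p_t$)**
>
> 1. Draw $z_t^h=\operatorname{Sample}(p_t,\rho_h)$ independently for $h=0,\dots,H$.
> 2. Append the list of $z_t^0$ to a sample log, with a time mark after every $n/B$ items. Abort if this log exceeds $CB$ bits.
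> 3. For $0\le h<H$, feed $z_t^{h+1}-z_t^h$, described by its two lists, to a tracker with
> $$d_h=2^{-h}B,\qquad \beta_h=10^{-4}2^{-h},\qquad \sigma_h=200\cdot2^{-h}n\kappa/B,\qquad A_h=C16^hB.$$

A query rounds $t$ down to a multiple of $n/B$ and computes, for each $q\in\mathcal Q$,
$$f(q)=\Big\langle\sum_{i\le t}z_i^0,\,q\Big\rangle+\sum_{h<H}\sum_vc_v(q)\operatorname{est}_h(v).$$
It returns a vector $\hat S$ that minimizes $\max_q|\langle\hat S,q\rangle-f(q)|$.

**Lemma 3.** DS-GC keeps $O(B)$ bits besides its Gaussian matrices and the clock. Fix an input and times $t\le T\le n$. With probability at least $0.99$, a query about $t$ made at time $T$ satisfies $\|\hat S-\sum_{i\le t}p_i\|_{\mathcal Q}\le Cn\Gamma/B$.

Lemmas 2 and 3 are proved in Appendix B.

### 4.2 Hierarchical DS-GC

Let $\varepsilon\le1/4$, and let $B$ be the least power of two above $C\Gamma/\varepsilon$. We turn weights into repetitions and keep sketches at every scale.

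> **Algorithm 3. Hierarchical DS-GC (hDS-GC)**
>
> 1. Replace $(a_t,p_t)$ by $B\lfloor a_t/\varepsilon\rfloor$ copies of $p_t$. Let $n_W$ be the number of copies in the window.
> 2. Use an exponential histogram to maintain an integer $\hat n\in[(1-\varepsilon)n_W,\,n_W]$.
> 3. For each power of two $n\in[BN/(4\varepsilon),\,2BNR/\varepsilon]$, cut the copies into epochs of length $n$. Keep DS-GC sketches of the current and previous epochs.
> 4. On a query, take the least such $n\ge\hat n$. Estimate the sum of the last $\hat n$ copies from at most three prefix sums, and multiply by $\varepsilon/B$.

Appendix C removes the finiteness assumption, replaces the Gaussian matrices by a short seed, and proves our main result.

**Theorem 1.** For every problem $(\mathcal P,\mathcal Q)$ and every $\varepsilon\le1/4$, an $\varepsilon$-sketch of a sequence-based window can be maintained in
$$O\Big(\frac\Gamma\varepsilon(1+\log R)+\frac1\varepsilon\log^2\frac{NR}\varepsilon\Big)$$
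bits. For $R=1$, the second term can be replaced by $\log(N/\varepsilon)$. The same bounds hold with $\Gamma^*$ in place of $\Gamma$.

### 4.3 An Efficient Variant for Sparse Columns

Theorem 1 does not bound the cost of finding or searching the dictionaries. For sparse AMM, an SVD can do the search.

Suppose that $x_t$ and $y_t$ each have at most $s\le m$ nonzero entries. For each level $\mu=N,2N,4N,\dots$, up to the first value at least $NR$, set
$$\ell=\big\lceil\sqrt{s/m}/\varepsilon\big\rceil,\qquad b=\lceil m/s\rceil,\qquad \tau=\mu/(\ell b),\qquad \theta=\tau\sqrt b\le\varepsilon\mu.$$
Let $\ell_1=200\ell$ and $\ell_2=16\ell_1$. Draw $\Omega_1\in\mathbb R^{m_y\times\ell_1}$ and $\Omega_2\in\mathbb R^{m_x\times\ell_2}$ with independent $N(0,1/\ell_1)$ and $N(0,1/\ell_2)$ entries, respectively. The residuals $\mathbf U$ and $\mathbf V$ start at zero.

> **Algorithm 4. Sparse update at level $\mu$**
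>
> 1. With probability $\pi_t=\min(1,a_t/\tau)$, set $\chi_t=1$ and store $(x_t/\pi_t,y_t,t)$. Otherwise set $\chi_t=0$.
> 2. With $\Delta_t=(1-\chi_t/\pi_t)x_ty_t^\top$, add $\Delta_t\Omega_1$ to $\mathbf U$ and $\Delta_t^\top\Omega_2$ to $\mathbf V$.
> 3. After every $b$-th pair, remove from $\mathbf U$ and $\mathbf V$ all singular components of size at least $\theta$. Store them as time-stamped snapshots.
> 4. Retain the latest $C\ell b$ samples, and the latest $C\ell$ snapshots of each residual.

A query selects a level with $\mu/2\le a(W)<2\mu$. Let $\hat{\mathbf U}$ and $\hat{\mathbf V}$ be the sums of the snapshots stamped in $W$, and let $\mathbf Q$ be an orthonormal basis for the range of $\hat{\mathbf U}$. The output, in factored form, is the sum of the products sampled in $W$ plus
$$\hat{\mathbf M}=\mathbf Q(\Omega_2^\top\mathbf Q)^+\hat{\mathbf V}^\top .$$
This is the standard two-sided reconstruction [25], applied to noisy sketches of the sampling error.

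**Theorem 2.** For $s$-sparse columns and $\varepsilon\le\sqrt{s/m}$, an $\varepsilon$-sketch of $\mathbf X_W\mathbf Y_W^\top$ in spectral norm can be maintained over a sequence-based window in $O\big(\frac{\sqrt{ms}}\varepsilon(1+\log R)\big)$ words. With the usual arithmetic cost for an SVD, the amortized time per pair is $O\big(\frac{s^2}{m\varepsilon^2}(1+\log R)\big)$.

The proof is in Appendix D.

### 4.4 Time-based Model

A nonempty time-based window may have weight as small as $1$. We therefore start the levels of Algorithm 3 at $B/(4\varepsilon)$ and those of Algorithm 4 at $1$. The time of the last arrival identifies empty windows. The proofs are otherwise unchanged.

**Corollary 1.** The bounds of Theorems 1 and 2 for general $R$ hold in the time-based model with $\log(2NR)$ in place of $1+\log R$.

## 5 Lower Bound

Let $\Lambda=1+\log R$ in the sequence-based model and $\Lambda=\log(2NR)$ in the time-based model. Call the window *$\ell$-long* if $N\ge\ell(1+\log R)$ and, in the time-based model, also $N\ge\ell^2$.

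The first step turns a packing into a bound for randomized algorithms. It uses blocks of geometrically decreasing weight, as in [1, 3, 11].

**Lemma 4.** Suppose there are $M\ge2$ sequences, each of $b$ points of $\mathcal P$, whose averages are pairwise at least $\delta$ apart in $\|\cdot\|_{\mathcal Q}$. If $\varepsilon\le\delta/30$ and the window is $(b\delta/\varepsilon)$-long, then every $\varepsilon$-sketch needs $\Omega\big(\frac{\delta\log M}\varepsilon\Lambda\big)$ bits.

The second step shows that a large value of $\Gamma^*$ always forces such a packing.

**Theorem 3.** Suppose that $\mathcal P=-\mathcal P$ and that both $\mathcal P$ and $\mathcal Q$ span $\mathbb R^D$. There is $\varepsilon_0\ge c\,\Gamma^*/(D\log^4(2D))$ such that, for every $\varepsilon\le\varepsilon_0$ and every $(5D/\varepsilon)$-long window, any $\varepsilon$-sketch needs
$$\Omega\Big(\frac{\Gamma^*}{\varepsilon\log^4(2D)}\,\Lambda\Big)$$
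bits.

Thus no algorithm tailored to such a problem can improve the coefficient of $1/\varepsilon$ in the leading term of Theorem 1 by more than a polylogarithmic factor in the dimension. For large $\varepsilon$, plain sampling can be cheaper. The proofs are in Appendices E and F.

## 6 Applications

**Corollary 2.** The following bounds hold in both models. The upper bounds assume $\varepsilon\le1/4$ and omit the second term of Theorem 1. The lower bounds assume an $\varepsilon^{-2}$-long window.

1. **Sparse data and sparse tests.** Let $s,s'\le\max(m_x,m_y)$. Suppose that the columns are $s$-sparse. Measure an error matrix $\mathbf E$ by $\max|u^\top\mathbf Ev|$ over $s'$-sparse unit vectors $u,v$. Then
$$O\Big(\sqrt{ss'\log(em/s)\log(em/s')}\;\Lambda/\varepsilon\Big)$$
bits suffice. If $\varepsilon\le\frac1{30}\sqrt{\min(s,s')/\max(s,s')}$, then $\Omega(\sqrt{ss'}\,\Lambda/\varepsilon)$ bits are necessary.
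2. **All pairs.** Let an item be $(x^i(x^j)^\top)_{i<j}$, where $x^1,\dots,x^k\in\mathbb R^m$ have norm at most one and $k\ge2$. Measure the largest spectral error of any pair. Then $O(k^{3/2}\sqrt{m(m+\log k)}\,\Lambda/\varepsilon)$ bits suffice. If $\varepsilon\le1/(30\sqrt k)$, then $\Omega(k^{3/2}m\Lambda/\varepsilon)$ bits are necessary.
3. **Tensors.** Let items and tests be unit rank-one tensors of a fixed order, with every mode of dimension $m$. For $\varepsilon\le1/30$, the space is $\Theta(m\Lambda/\varepsilon)$ bits.

Part 1 gives the first three rows of Table 1. Part 2 with $m=R=1$ covers $k$ scalar time series with values in $[-1,1]$. All their windowed mean products can be tracked within $\varepsilon$ in $O(k^{3/2}\sqrt{\log k}/\varepsilon+\log N)$ bits. The proof is in Appendix G.

## 7 Conclusion

The product of two Gaussian widths bounds the memory needed for any finite-dimensional sum over a sliding window. For symmetric, full-dimensional problems it also determines the coefficient of $1/\varepsilon$, up to logarithmic factors, when $\varepsilon$ is small and the window is long. The bound of DS-COD is the case where both widths are of order $\sqrt m$.

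The general algorithm is randomized, assumes a stream fixed in advance, and has no running-time guarantee. It remains open which problems admit an efficient version, and how far the factor $\log^4D$ can be reduced.

## References

[1] Z. Yao, M. Chen, C. Chen. Optimal approximate matrix multiplication over sliding windows. arXiv:2502.18830, 2025.

[2] H. Xian, Q. Guo, J. Zhang, S. Wang. Optimal approximate matrix multiplication over sliding windows. *PVLDB* 19(3), 455–467.

[3] H. Yin et al. Optimal matrix sketching over sliding windows. *PVLDB* 17(9), 2024.

[4] H. Yin et al. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. *SIGMOD*, 2026.

[5] Z. Yao, L. Li, M. Chen, X. Wei, C. Chen. Approximate matrix multiplication over sliding windows. *KDD*, 2024.

[6] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

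[7] Y. Mroueh, E. Marcheret, V. Goel. Co-occurring directions sketching for approximate matrix multiply. *AISTATS*, 2017.

[8] M. Ghashami, E. Liberty, J. Phillips. Efficient frequent directions algorithm for sparse matrices. *KDD*, 2016.

[9] L. Luo, C. Chen, G. Xie, H. Ye. Revisiting co-occurring directions. *AAAI*, 2021.

[10] P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.*, 2006.

[11] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.

[12] L. Lee, H. Ting. A simpler and more efficient deterministic scheme for finding frequent items over sliding windows. *PODS*, 2006.

[13] Y. Zhu, D. Shasha. StatStream: Statistical monitoring of thousands of data streams in real time. *VLDB*, 2002.

[14] J. Bulanek, R. Kumar, R. Meka, J. Nelson, T. Sarlos. A matrix factorization approach in turnstile streaming. arXiv:2607.28819, 2026.

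[15] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

[18] Y. Chu, M. Raginsky. Majorizing measures, codes, and information. *ISIT*, 2023.

[19] A. Giannopoulos, V. Milman. Extremal problems and isotropic positions of convex bodies. *Israel J. Math.*, 2000.

[20] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

[21] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[22] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[23] Z. Karnin, K. Lang, E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.

[24] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

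[25] J. Tropp, A. Yurtsever, M. Udell, V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 2017.

[26] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## Appendix A. Proof of Lemma 1

The majorizing measure theorem [15] gives sets $T_j\subset\mathcal A\cup\{0\}$, with $|T_0|=1$ and $|T_j|\le2^{2^j}$, such that
$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(a,T_j)\le Cw(\mathcal A)\qquad\text{for all }a\in\mathcal A.$$
We may take $T_0=\{0\}$, because $\operatorname{rad}(\mathcal A)\le Cw(\mathcal A)$. We may also take $T_j\supset\mathcal A$ for large $j$. Let $\pi_j(a)$ be a nearest point to $a$ in $T_j$. Then $a=\sum_{j\ge1}(\pi_j(a)-\pi_{j-1}(a))$ is a finite sum.

Let $\mathcal V_{\mathcal A}$ consist of the normalized nonzero differences between $T_j$ and $T_{j-1}$, with both signs. Encode such a vector by $j$ in unary, a sign bit, and a $2^{j+1}$-bit index of the pair. This takes at most $2^{j+2}$ bits. If a vector occurs more than once, keep a shortest codeword. The weighted sum in the lemma is at most
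$$\sum_{j\ge1}2^{(j+2)/2}\big(\operatorname{dist}(a,T_j)+\operatorname{dist}(a,T_{j-1})\big)\le C_0w(\mathcal A).\qquad∎$$

## Appendix B. Proofs of Lemmas 2 and 3

### Proof of Lemma 2

**Space.** Between updates, the buffer has at most $d$ bits. Unless the tracker has aborted, the log has at most $d$ codeword bits and $d$ marks. One flag bit per entry distinguishes the two.

The checkpoint equals $\eta\zeta$, where $\zeta\in\mathbb Z^d$ and $\|\zeta\|^2\le dJ/\beta$. By concavity, a self-delimiting encoding of $\zeta$ takes
$$O\Big(\sum_i\log(2+|\zeta_i|)\Big)=O(d\log(J/\beta))=O\Big(d\log\frac A{\beta d}\Big)$$
bits. This also covers the count of roundings.

**Aborting.** Each rounding consumes more than $d$ bits of input. By Markov's inequality, more than $J$ roundings are requested with probability at most $\beta$.

Now condition on $\Phi$, and stop the run before a $(J+1)$-st rounding. The three operations affect $\Psi$ as follows.

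- Adding $\Phi\xi_t$ raises its conditional expectation by $\mathbb E[\|\Phi\xi_t\|^2\mid\Phi]$, since $\xi_t$ is centered and independent of the past.
- A snapshot lowers $\|r\|^2$ by $2\sigma\sqrt{L(v)}\langle r,u_v\rangle-\sigma^2L(v)\ge\sigma^2L(v)$. So it does not raise $\Psi$, and the loop terminates.
- A rounding raises its conditional expectation by at most $d\eta^2/4$.

Let $V=\sum_t\mathbb E[\|\Phi\xi_t\|^2\mid\Phi]+Jd\eta^2/4$. Then $\Psi$ plus the unspent part of $V$ is a nonnegative supermartingale that starts at $V$. The maximal inequality gives
$$\Pr[\sup\Psi>d\sigma^2]\le\frac{\mathbb EV}{d\sigma^2}\le2\beta.$$

**Error.** Let $x=\xi_1+\dots+\xi_{t'}$. Since $t-t'<n/d$, Markov's inequality gives, except with probability $2\beta$,
$$\|x\|\le\sigma\sqrt d,\qquad \|\xi_{t'+1}+\dots+\xi_t\|\le\sigma.$$
It therefore suffices to compare $\operatorname{est}(v)$ with $\langle x,v\rangle$. If $\lambda_v>d$, the first bound already does so.

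Suppose that $\lambda_v\le d$. Let $r^*$ be the residual just after the last snapshot loop up to time $t'$, and let $e$ be the sum of the rounding errors made before that loop. Both are zero if there was no loop. Then $y=\Phi x+e-r^*$, so
$$\operatorname{est}(v)-\langle x,v\rangle=\big(\langle\Phi x,\Phi v\rangle-\langle x,v\rangle\big)+\|\Phi v\|\,\langle e-r^*,u_v\rangle.\tag{2}$$
Kraft's inequality gives $\sum_v\exp(-\lambda_v)\le\beta$. We use this for the union bounds below.

For fixed unit vectors $u,v$ and $0<\lambda\le d$, Bernstein's inequality gives
$$\Pr\Big[|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|>C\sqrt{\lambda/d}\Big]\le2\exp(-\lambda).$$
The vector $x$ is independent of $\Phi$. Apply the inequality with $u=x/\|x\|$, when $x\ne0$, and with $u=v$. Except with probability $4\beta$, the first term of (2) is at most $C\sigma\sqrt{\lambda_v}$ in absolute value and $\|\Phi v\|\le C$, for all the $v$ under consideration.

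The loop condition and the symmetry of the dictionary give $|\langle r^*,u_v\rangle|\le\sigma\sqrt{L(v)}$.

Finally, by Hoeffding's lemma, each rounding adds to $\langle e,u_v\rangle$ a conditionally centered subgaussian term with variance proxy $\eta^2/4$. These proxies total at most $J\eta^2/4\le\sigma^2/4$. By the maximal Azuma inequality, all partial sums are at most $\sigma\sqrt{\lambda_v}$ in absolute value, except with probability $2\exp(-2\lambda_v)$. Summing over $v$ costs at most $2\beta$.

This bounds (2). The failure probabilities total at most $11\beta$. ∎

### Proof of Lemma 3

By (1), the input to tracker $h$ is centered, and
$$\mathbb E\|z_t^{h+1}-z_t^h\|^2\le\frac{2n\kappa^2}{16^hB}\le\frac{\beta_hd_h\sigma_h^2}n.$$
Its lists have expected total length at most $17\cdot16^hB$. A nonzero input contains at least one codeword, so delimiters cost only a constant factor. Hence Lemma 2 applies.

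Since $A_h/(\beta_hd_h)=O(64^h)$, the trackers together use
$$\sum_hO\big((h+1)2^{-h}B\big)=O(B)$$
bits. They fail with total probability at most $\sum_h11\beta_h<0.003$. The sample log has expected length $O(B)$, so for large $C$ it overflows with probability at most $0.003$.

Rounding $t$ changes the prefix sum by at most $n\kappa/B$ in Euclidean norm. For the rounded $t$,
$$\sum_{i\le t}p_i=\sum_{i\le t}z_i^0+\sum_{h<H}\sum_{i\le t}(z_i^{h+1}-z_i^h)+\sum_{i\le t}(p_i-z_i^H).$$
The last sum has mean square at most $n^2\kappa^2/(16^HB)\le(n\kappa/B)^2$. Its norm is therefore $O(n\kappa/B)$, except with probability $0.003$. Multiplying by $\operatorname{rad}(\mathcal Q)$ shows that these two Euclidean errors contribute $O(n\Gamma/B)$ to every test.

By Lemmas 1 and 2, the trackers contribute to every test $q$ an error of at most
$$\sum_hC\sigma_h\sum_vc_v(q)\sqrt{L(v)+\ln(1/\beta_h)}\le Cw(\mathcal Q)\sum_h\sigma_h\sqrt{h+1}=O(n\Gamma/B).$$
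So the true prefix sum fits $f$ within $O(n\Gamma/B)$. The minimizer $\hat S$ fits at least as well, and the triangle inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 1

**Finite sets.** By compactness, $\mathcal Q$ has a finite subset $\mathcal Q_0$ with $\|\cdot\|_{\mathcal Q}\le2\|\cdot\|_{\mathcal Q_0}$. Let $\mathcal P_0$ be a maximal subset of $\mathcal P$ with Euclidean separation $\varepsilon/\operatorname{rad}(\mathcal Q)$. Sudakov's inequality [16] gives $\log|\mathcal P_0|=O(\Gamma^2/\varepsilon^2)=O(B^2)$.

Rounding each item to $\mathcal P_0$ costs error at most $\varepsilon a(W)$. Passing to subsets does not increase the widths.

**A short seed.** We use Newman's argument. For an epoch of length $n$, there are at most $(n+1)^2|\mathcal P_0|^n$ choices of input and times $t\le T$. Each has failure probability at most $0.01$ on average over the Gaussian matrices.

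By Hoeffding's inequality and a union bound, some list of $O(nB^2)$ settings of the matrices has average failure probability at most $0.02$ for every choice. Build this list into the algorithm and store a random index into it. The index takes $O(\log(nB))$ bits per level.

**Error.** Every nonzero weight is at least $1$, so rounding the weights down to multiples of $\varepsilon$ costs at most $\varepsilon a(W)$. Using the last $\hat n$ copies instead of the last $n_W$ costs at most $\varepsilon a(W)$.

The selected level satisfies $B\le n\le2n_W$. With probability at least $0.94$, all three prefix estimates have error $O(n\Gamma/B)=O(\varepsilon n_W)$. Since $\varepsilon n_W/B\le a(W)$, the scaled output has total error $O(\varepsilon)a(W)$. Rescaling $\varepsilon$ by a constant gives Definition 1.

**Space.** There are $O(1+\log R)$ levels, each using $O(B+\log n)$ bits. The histogram of [11] estimates a window sum of integers in $[0,R']$ within relative error $\varepsilon$ using $O(\varepsilon^{-1}\log^2(NR'))$ bits. Apply it to $\lfloor a_t/\varepsilon\rfloor$ with accuracy $\varepsilon/2$, and scale its answer to make the error one-sided. Adding these costs gives the stated bound.

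For $R=1$, the number $n_W$ is known and no histogram is needed. Finally, applying the result in nearly optimal coordinates replaces $\Gamma$ by $\Gamma^*$. ∎

## Appendix D. Proof of Theorem 2

We use two facts about a matrix $\Omega$ with $q$ columns and independent $N(0,1/q)$ entries.

- For fixed $\mathbf T$, we have $\mathbb E\|\mathbf T\Omega\|_2\le\|\mathbf T\|_2+\|\mathbf T\|_F/\sqrt q$ [24, Proposition 10.1].
- If $\mathbf Z$ has at most $q/16$ orthonormal columns, then $\sigma_{\min}(\Omega^\top\mathbf Z)\ge1/2$, except with probability $e^{-q/32}$ [26].

Below, Markov's inequality is used a bounded number of times. We choose the constants so that all failure probabilities total less than $1/3$.

**Choosing the level.** Each level stores the cumulative weight modulo $\mu$. It also stores the last two times, with multiplicity, at which that weight crossed a multiple of $\mu$. The number of crossings in $W$ differs from $a(W)/\mu$ by less than one.

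Choose the lowest level with at most one crossing in $W$. The top level qualifies, so such a level exists. It has $a(W)<2\mu$. Either it is the bottom level, where $\mu\le a(W)$, or the level below has two crossings, which gives $\mu/2<a(W)$.

**The queues.** The $\Delta_t$ are independent and centered, with $\mathbb E\|\Delta_t\|_F^2\le\tau\min(a_t,\tau)$. Let $t_0$ be the last execution of step 3 before the window, and let $t_1$ be the latest execution. Each is $0$ if there is none. Put $\mathbf M=\sum_{t_0<t\le t_1}\Delta_t$. Then
$$\mathbb E\|\mathbf M\|_F^2\le\tau a(W)+b\tau^2\le(2\ell+1)\theta^2,\qquad \mathbb E\Big\|\mathbf M-\sum_{t\in W}\Delta_t\Big\|_F^2\le2\theta^2.\tag{3}$$

At time $t_0$ we have $\|\mathbf U\|_F^2\le\ell_1\theta^2$. The updates up to $t_1$ add at most $(2\ell+1)\theta^2$ in expectation, and every snapshot removes at least $\theta^2$. So the expected number of snapshots of $\mathbf U$ in $W$ is $O(\ell)$. The same holds for $\mathbf V$. The expected number of samples in $W$ is at most $2\ell b$.

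We may therefore assume that the queues retain everything stamped in $W$. Both residuals have spectral norm below $\theta$ at $t_0$ and at $t_1$, so
$$\hat{\mathbf U}=\mathbf M\Omega_1+\mathbf E_1,\qquad \hat{\mathbf V}=\mathbf M^\top\Omega_2+\mathbf E_2,\qquad \|\mathbf E_i\|_2\le2\theta.$$

**Reconstruction.** By (3), we may assume that $\|\mathbf M\|_F=O(\theta\sqrt\ell)$. Write $\mathbf M=\mathbf M_1+\mathbf M_2$, where $\mathbf M_1$ is a best rank-$\ell$ approximation. Then $\|\mathbf M_2\|_2=O(\theta)$.

Let $\Pi=\mathbf I-\mathbf Q\mathbf Q^\top$, so that $\Pi\hat{\mathbf U}=0$. The matrix $\mathbf M$ is independent of $\Omega_1$, and the two Gaussian facts give
$$\|\Pi\mathbf M_1\|_2\le2\|\Pi\mathbf M_1\Omega_1\|_2\le2\|\mathbf E_1\|_2+2\|\mathbf M_2\Omega_1\|_2=O(\theta).$$
Hence $\|\Pi\mathbf M\|_2=O(\theta)$.

The pair $(\mathbf Q,\mathbf M)$ is independent of $\Omega_2$, and $\mathbf Q$ has at most $\ell_1$ columns. The same facts give $\sigma_{\min}(\Omega_2^\top\mathbf Q)\ge1/2$ and $\|\Omega_2^\top\Pi\mathbf M\|_2=O(\theta)$. Therefore
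$$\hat{\mathbf M}-\mathbf M=-\Pi\mathbf M+\mathbf Q(\Omega_2^\top\mathbf Q)^+\big(\Omega_2^\top\Pi\mathbf M+\mathbf E_2^\top\big)$$
has spectral norm $O(\theta)$. By (3), the output error is $O(\theta)=O(\varepsilon)a(W)$. Rescale $\varepsilon$ by a constant.

**Complexity.** A level stores $O(\ell bs+\ell m)=O(\sqrt{ms}/\varepsilon)$ words, and the query fits in the same space. A pair costs $O(s\ell)$ operations. The SVDs cost $O(m\ell^2)$ once per $b$ pairs. This gives $O(s\ell^2)$ amortized operations per level. ∎

## Appendix E. Proof of Lemma 4

Put $\gamma=\lfloor\delta/(30\varepsilon)\rfloor\ge1$, $n=\gamma b$ and $J=\lfloor\log R\rfloor$. The window assumption gives $N\ge4n(J+1)$. Let $u$ be the largest power of two not exceeding $N/(4n)$.

**Sequence-based windows.** Send blocks $j=J,J-1,\dots,0$ in that order. A block consists of $\gamma$ groups, and each group is an independent uniform choice among the $M$ sequences. Every point of block $j$ has weight $u2^j$. If this exceeds $2^J$, split the point into arrivals of weight $2^J$.

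The blocks take at most $n(J+1)+2nu\le N$ arrivals. Before and after them, send a fixed point with weight $1$. Let $Z$ be the memory state at the end of the blocks.

Fix a group in block $j$. Continue from $Z$ until the window begins exactly at that group. The window weight is at most $N+2nu2^j\le10nu2^j$. A successful query therefore has error at most
$$10\varepsilon\gamma bu2^j\le\delta bu2^j/3.$$
Given all later groups, the $M$ possible window sums are at least $\delta bu2^j$ apart. So the group can be recovered from $Z$ and the later groups with probability at least $2/3$.

By Fano's inequality, its mutual information with $Z$, conditioned on the later groups, is at least $c\log M$. The chain rule gives $H(Z)\ge c\gamma(J+1)\log M$, which is the claimed bound.

**Time-based windows.** Use weights $2^j$ for $j=J+\log u,\dots,0$, and give the padding weight zero. The count of arrivals is bounded as before. A window that begins in block $j$ has weight at most $2n2^j$, so the same decoding works. The number of blocks is
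$$J+1+\log u\ge\max\{1,\ \log(NR/n)-3\}.$$
This is $\Omega(\log(2NR))$ because $n\le\sqrt N$. ∎

## Appendix F. Proof of Theorem 3

**Step 1: the optimal coordinates.** Both sets span $\mathbb R^D$. Hence $w(\mathbf T\mathcal P)w(\mathbf T^{-\top}\mathcal Q)$ is at least a positive, problem-dependent multiple of $\|\mathbf T\|_2\|\mathbf T^{-1}\|_2$. It is also continuous and invariant under scaling of $\mathbf T$. So the infimum is attained, and we choose coordinates in which $\mathbf T=\mathbf I$ is optimal.

Let $K_1=\operatorname{conv}\mathcal P$ and $K_2=\operatorname{conv}(\mathcal Q\cup-\mathcal Q)$. Let $h_i$ be the support function of $K_i$, and put $w_i=\mathbb Eh_i(g)$, so that $w_1w_2=\Gamma^*$. Almost everywhere, $\nabla h_i(g)$ exists and lies in $K_i$. Define
$$\mathbf G_i=\mathbb E\big[\nabla h_i(g)\,g^\top\big].$$
This is the Hessian at zero of the smooth convex function $x\mapsto\mathbb Eh_i(g+x)$, so it is symmetric and positive semidefinite. Euler's identity gives $\operatorname{tr}\mathbf G_i=w_i$.

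For a symmetric $\mathbf E$, differentiate the logarithm of the width product along $\mathbf T=\exp(t\mathbf E)$ at $t=0$. Dominated convergence applies because each $h_i$ is Lipschitz. Optimality gives
$$\operatorname{tr}(\mathbf E\mathbf G_1)/w_1-\operatorname{tr}(\mathbf E\mathbf G_2)/w_2=0.$$
Thus $\mathbf G_1/w_1=\mathbf G_2/w_2$.

Let $\lambda_1\ge\dots\ge\lambda_D\ge0$ be the eigenvalues of this common matrix. They sum to one, so some $k$ satisfies
$$k\lambda_k\ge1/(1+\ln D).\tag{4}$$
Let $F$ be the span of the top $k$ eigenvectors, and let $g_F$ be the projection of $g$ onto $F$.

**Step 2: both sections by $F$ are large.** Pisier's $K$-convexity theorem [17, Chapter 2] says the following. For any norm $|\cdot|$ on $\mathbb R^D$ and any square-integrable $f:\mathbb R^D\to\mathbb R^D$,
$$\Big(\mathbb E\Big|\sum_jg_j\,\mathbb E[g_jf(g)]\Big|^2\Big)^{1/2}\le C\log(2D)\,\big(\mathbb E|f(g)|^2\big)^{1/2}.$$
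Apply it to $f=\nabla h_i$ and the norm $|\cdot|_i$ whose unit ball is $K_i$. It gives $\mathbb E|\mathbf G_ig|_i\le C\log(2D)$.

By the contraction principle [16], decreasing the eigenvalues of $\mathbf G_i$ toward zero cannot increase this expectation. Therefore
$$\mathbb E|g_F|_i\le\frac{C\log(2D)}{\lambda_kw_i}.$$

Let $\alpha_i$ be the radius of the Euclidean ball in $F$ with the same volume as $K_i\cap F$. Let $\vartheta$ be uniform on the unit sphere of $F$. Polar integration and Jensen's inequality give
$$\alpha_i=\big(\mathbb E|\vartheta|_i^{-k}\big)^{1/k}\ge\frac1{\mathbb E|\vartheta|_i}=\frac{\mathbb E\|g_F\|}{\mathbb E|g_F|_i}\ge\frac{c\sqrt k\,\lambda_kw_i}{\log(2D)}.\tag{5}$$

**Step 3: a packing.** The unit ball of $\|\cdot\|_{\mathcal Q}$ in $F$ lies inside the polar, taken in $F$, of $K_2\cap F$. Santaló's inequality [17] says that the volume radii of a symmetric convex body and its polar have product at most one. So this unit ball has volume radius at most $1/\alpha_2$.

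Put $\delta_0=\alpha_1\alpha_2/2$, and take a maximal subset of $K_1\cap F$ that is $\delta_0$-separated in $\|\cdot\|_{\mathcal Q}$. The balls of radius $\delta_0$ around its points cover $K_1\cap F$. Comparing volumes shows that it has at least $(\alpha_1\alpha_2/\delta_0)^k=2^k$ points. In particular $\delta_0\le2$. By (4) and (5),
$$k\delta_0\ge c\,\Gamma^*/\log^4(2D).\tag{6}$$

**Step 4: a stream.** By Carathéodory's theorem, each packing point is a convex combination of at most $D+1$ points of $\mathcal P$. Let $b=\lceil4(D+1)/\delta_0\rceil$. Round the coefficients to adjacent multiples of $1/b$, keeping their sum equal to one. This moves the point by at most $(D+1)/b\le\delta_0/4$.

We obtain $2^k$ sequences of length $b$ whose averages are $\delta=\delta_0/2$ apart, and $b\delta\le2D+3\le5D$. Apply Lemma 4 with $\varepsilon_0=\delta/30$. The space bound follows from (6), and the bound on $\varepsilon_0$ follows from (6) and $k\le D$. ∎

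## Appendix G. Proof of Corollary 2

The upper bounds follow from Theorem 1 and Corollary 1 once the widths are bounded.

For the lower bounds, we use the Gilbert–Varshamov bound. For every $n$ there is a code in $\{\pm1\}^n$ with Hamming distance at least $n/4$ and $M\ge\max(2,2^{cn})$ words. Each construction below has $b\delta\le1/\delta\le1/\varepsilon$, so an $\varepsilon^{-2}$-long window suffices for Lemma 4.

**Part 1.** The $s$-sparse unit vectors have width $O(\sqrt{s\log(em/s)})$. By Chevet's inequality [16], the same bound holds for the products $xy^\top$. The tests are handled in the same way.

For the lower bound, assume that $m_y\ge m_x$ and fix $x=e_1$.

- Suppose that $s\le s'$. Take $b=\lfloor s'/s\rfloor$ and codewords of length $bs$. Split a codeword into $b$ vectors with disjoint supports of size $s$, and divide each by $\sqrt s$ to obtain the columns $y$. Two averages differ by an $s'$-sparse row of norm at least $\delta=b^{-1/2}$. Hence $\delta\log M=\Omega(s\sqrt b)=\Omega(\sqrt{ss'})$.
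- Suppose that $s>s'$. Take $b=1$, and let $y$ be a normalized codeword of length $s$. A test supported on $\min(s',\lceil s/4\rceil)$ differing coordinates separates two such columns by at least $\delta=\sqrt{s'/s}$. Again $\delta\log M=\Omega(\sqrt{ss'})$.

**Part 2.** An item is a coordinate projection of $zz^\top$, where $z\in\mathbb R^{km}$ and $\|z\|^2\le k$. A standard Gaussian square matrix of order $km$ has expected spectral norm at most $2\sqrt{km}$, so $w(\mathcal P)\le2k\sqrt{km}$. The width of $\mathcal Q$ is the expected maximum of fewer than $k^2$ spectral norms of Gaussian matrices of order $m$. By Gaussian concentration, this is $O(\sqrt{m+\log k})$.

For the lower bound, let $b$ be the largest power of two not exceeding $k/2$, and let $\mathbf H$ be a $b\times b$ Hadamard matrix. A codeword of length $b^2m$ specifies vectors $x_t^i\in\{\pm m^{-1/2}\}^m$ for $i,t\le b$. Set $x_t^{b+j}=\mathbf H_{jt}e_1$ for $j\le b$, and set all other streams to $e_1$.

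For two codewords, the differences $e_t^i$ satisfy $\sum_{i,t}\|e_t^i\|^2\ge b^2$. By Parseval's identity,
$$\sum_{i,j\le b}\Big\|\frac1b\sum_t\mathbf H_{jt}e_t^i\Big\|^2=\frac1b\sum_{i,t}\|e_t^i\|^2\ge b.$$
So some pair $(i,b+j)$ separates the two averages by at least $\delta=b^{-1/2}$. This gives $\delta\log M=\Omega(k^{3/2}m)$.

**Part 3.** For a fixed order, a product of nets of the unit spheres has size $2^{O(m)}$ and determines the tensor spectral norm within a factor of two. Both widths are therefore $O(\sqrt m)$.

For the lower bound, fix all factors but one to $e_1$, and let the last factor be a normalized codeword of length $m$. Then $b=\delta=1$ and $\log M=\Omega(m)$. ∎
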